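# A Tight Memory–Sample Trade-off for Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples a one-pass learner with $B$ bits of memory needs to estimate a $k$-sparse regression vector in $\mathbb R^d$ to squared error $\epsilon$. The bounds of Steinhardt and Duchi (2015) differ by a factor of $1/\epsilon$, and their algorithm is analyzed for uncorrelated features. We determine the answer up to constant factors. With noise level $\sigma$ and $N=k\sigma^2/\epsilon$, it is
$$N\Big(\frac dB\log N+\log\frac dk\Big),$$
provided that the target error is below the noise level and the memory is a constant factor larger than a written answer. Both known bounds have to be improved.

**Lower Bound.** We prove a data processing inequality for streaming algorithms that is stronger, by a logarithmic factor, than its counterpart for communication protocols. As a consequence, storing $B$ bits is strictly more restrictive than transmitting $B$ bits per example.

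**Algorithm.** We match the lower bound with a deterministic hard thresholding method that screens coordinates through a hierarchy of small buffers. It handles any unknown sub-Gaussian design of bounded restricted condition number.

## 1 Introduction

Sparse linear models are the standard example of structure compensating for dimension. A $k$-sparse vector in $\mathbb R^d$ can be estimated to squared error $\epsilon$ from about $k\sigma^2\log(d/k)/\epsilon$ noisy examples, and no estimator does better [RWY11]. Convex programs attain this rate [BLT18]. Iterative hard thresholding [BD09, JTK14] attains it with $\log d$ in place of $\log(d/k)$, and so do stochastic methods that read each example once and store $O(d)$ numbers [ANW12].

Since the answer takes only about $k$ numbers to write down, one may hope to use far less memory. Shamir [Sha14] showed that this has a statistical price, already for finding one biased coin among many fair ones. Related limits are known for distributed sparse estimation [BGMNW16, ACST22, ACST23] and for detecting correlations [DS18]. These arguments control the information transmitted about each example. A second line of work exploits the fact that a memory must also retain what it has learned. It includes the coin problem [BGW20, BGZ21] and dense regression with little or no noise [SSV19, Ope26].

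We consider the memory-bounded regression problem of Steinhardt and Duchi [SD15]. Examples $(x,y)$ with $y=\langle w^*,x\rangle+\xi$ arrive in a stream, and only $B$ bits survive from one example to the next. For constant signal and noise levels, they proved that the sample complexity $n^*$ satisfies
$$\frac{kd}{B\epsilon}\ \lesssim\ n^*\ \lesssim\ \frac{kd}{B\epsilon^2}.\tag{1.1}$$
The upper bound suppresses logarithms, in both samples and memory, and is for identity covariance. The lower bound also applies to a learner that receives $B$ bits per example and never forgets. This leaves three questions. What is the true rate? Does it persist for correlated features? Is bounded memory any worse than bounded communication?

Two later algorithms are relevant. Steinhardt, Valiant and Wager [SVW16] derived low-memory sparse regression from statistical queries, with larger polynomial factors. Murata and Suzuki [MS18] studied the related model in which few attributes of each example may be read. They obtained a $1/\epsilon$ rate, up to logarithms, by hard thresholding with gradients estimated block by block. Our outer loop is of that kind. Most of our work goes into the exact rate, on which the third question depends.

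### 1.1 Summary of Contributions

Throughout the paper we write $N=k\sigma^2/\epsilon$, let $R$ be a known bound on $\|w^*\|$, and assume
$$d\ge5k,\qquad 0<\epsilon\le\sigma^2/8,\qquad \sigma\le R\le\sigma\exp(\sigma/\sqrt\epsilon).\tag{1.2}$$

1. We show that locating one column of bias $\delta$ among $D$ columns requires $nB\gtrsim D\delta^{-2}\log(1/\delta)$. This strengthens the bound of [Sha14] by the factor $\log(1/\delta)$.

2. For $B\gtrsim k\log(dR^2/\epsilon)$, we prove
$$n^*\asymp N\Big(\frac dB\log N+\log\frac dk\Big).\tag{1.3}$$
The lower bound holds for a known isotropic design. The upper bound holds for unknown correlated designs, with constants that depend only on the restricted condition number.

3. With $B$ bits of communication per example, the rate is $N(d/B+\log(d/k))$. The two models therefore differ by a factor of order $\log N$ whenever (1.3) applies and $B\le d/\log(d/k)$.

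### 1.2 Notation

We write $\|v\|$ for the Euclidean norm and $\|v\|_0$ for the number of non-zero entries. The vector $v_A$ agrees with $v$ on $A$ and is zero elsewhere. The operator $\mathcal H_s$ keeps the $s$ entries of largest magnitude, and is the identity if $s\ge d$. For a random variable, $\|Z\|_{L^q}=(\mathbb E|Z|^q)^{1/q}$. The symbol $\log$ has base two, while divergence and mutual information are in nats. Constants $C,c>0$ may change from line to line and depend only on their subscripts.

A *$B$-bit algorithm* reads i.i.d. samples $Z_1,\dots,Z_n$ and maintains
$$M_t=f_t(M_{t-1},Z_t,\omega)\in\{0,1\}^B.$$
Here $M_0$ is fixed, the maps $f_t$ are arbitrary, and the random seed $\omega$ is independent of the data and free of charge. The output is a function of $(M_n,\omega)$. A *$B$-bit protocol* is defined in the same way, except that $M_t$ is obtained by appending $B$ bits to $M_{t-1}$.

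### 1.3 Roadmap

Section 2 states the data processing inequality, and Section 3 derives the lower bound for regression. Section 4 gives the matching algorithm and compares memory with communication. Section 5 lists what remains open. Complete proofs are in the appendices.

## 2 The Key Bound

We begin with a testing problem in which one of many columns is weakly dependent on a shared variable.

**Definition 1 (Planted column problem).** A sample is $(U,X_1,\dots,X_D)$. Under $P_0$ its components are independent, and the $X_i$ are copies of a variable $X$. For $1\le i\le D$, the law $P_i$ has density $1+\phi(U,X_i)$ with respect to $P_0$. The problem has *strength* $\delta\in(0,1]$, with constant $K$, if some function $h\ge0$ satisfies $\mathbb E_0e^{h(U)^2/K}\le2$ and, for all $u,x,\lambda$,
$$|\ln(1+\phi(u,x))|\le\sqrt\delta\,h(u),\qquad \mathbb E_0e^{\lambda\phi(u,X)}\le e^{\lambda^2\delta^2h(u)^2/2}.\tag{2.1}$$

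The second condition gives $\mathbb E_0\phi(u,X)=0$, so $U$ has the same law under every hypothesis. The basic example has fair signs $X_i$, $\phi(u,x)=\delta x$ with $\delta\le1/2$, and $h=2$.

Let $Q_i$ be the law of $(M_n,\omega)$ when the samples come from $P_i$. The usual one-sample-at-a-time argument gives, for algorithms and protocols alike,
$$\sum_{i=1}^D\mathrm{KL}(Q_0\|Q_i)\le C_K\,\delta^2Bn.\tag{2.2}$$
To attain (2.2), the state must typically spend a constant fraction of its bits on the newest sample. The same reasoning applies to the two samples before that, to the four before those, and so on. A transcript can meet all these demands because it grows. A memory has to divide $B$ bits among them.

**Theorem 2 (Data processing with bounded memory).** In a planted column problem of strength $\delta$ and constant $K$, every $B$-bit algorithm satisfies
$$\sum_{i=1}^D\mathrm{KL}(Q_0\|Q_i)\le C_K\,\frac{\delta^2B\,(n+1/\delta)}{\log(2/\delta)}.$$

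**Remark 3 (Hide-and-seek).** In the basic example with $D\ge4$, identifying the planted column with probability $3/4$ requires $n\gtrsim\delta^{-2}$ and makes the left-hand side $\Omega(D)$. Hence $nB\gtrsim D\delta^{-2}\log(2/\delta)$.

*Proof (sketch).* Fix a time $b$ and cut the recent past into blocks of lengths $1,1,2,4,\dots$, up to about $\delta^{-1/2}$. Let $I_l$ be the information that $M_b$ holds about block $l$, given all older samples. Then $\sum_lI_l\le B$. We show that the divergence gained over the last $2^j$ steps, divided by $2^j$, is at most of order $\delta^2\sum_{l\le j}2^{(l-j)/2}I_l$. Summing this bound over $j$ gives only $O(\delta^2B)$. On the other hand, for each fixed $j$, the normalized gains sum over $b$ to the entire final divergence. That divergence is thus counted about $\log(2/\delta)$ times. Appendix B gives the full proof. ∎

The idea of charging a memory state at geometrically spaced time scales is due to Braverman, Garg and Woodruff [BGW20]. They proved that computing the majority of $n$ fair coins takes $\Omega(\log n)$ bits, together with versions for many coins. Those results correspond to streams of length about $\delta^{-2}$. Theorem 2 covers arbitrarily long streams, during which an algorithm with $B\ll D$ can move its attention adaptively between columns.

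## 3 Implications for Sparse Regression

We first fix the statistical model. Let $\kappa\ge1$ and put
$$\gamma=\frac1{16\kappa},\qquad s=\lceil\gamma^{-2}\rceil\,k.$$
The class $\mathcal P$ consists of the laws of $(x,y)$ with $y=\langle w^*,x\rangle+\xi$, $\|w^*\|_0\le k$ and $\|w^*\|\le R$, subject to two assumptions.

- **(A1)** Whenever $\|v\|_0\le4s$, we have $\mathbb Ee^{\langle v,x\rangle}\le e^{\|v\|^2/2}$ and $\mathbb E\langle v,x\rangle^2\ge\|v\|^2/\kappa$.
- **(A2)** For every $\lambda$, we have $\mathbb E[e^{\lambda\xi}\mid x]\le e^{\lambda^2\sigma^2/2}$.

Let $\Sigma=\mathbb Exx^\top$. By (A1), its principal submatrices of order at most $4s$ have eigenvalues in $[1/\kappa,1]$. The learner knows $k,\kappa,\sigma,R$ and $\epsilon$, but not $\Sigma$. We define $n^*$ as the least $n$ for which some $B$-bit algorithm has $\mathbb E\|\hat w-w^*\|^2\le\epsilon$ throughout $\mathcal P$.

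**Theorem 4 (Lower bound).** Assume (1.2) and $B\ge1$. Let $\xi\sim\mathcal N(0,\sigma^2)$ be independent of $x$, and suppose that either

- (a) $x$ is uniform on $\{-1,1\}^d$, or
- (b) $x\sim\mathcal N(0,I)$ and $N\ge C\log^2d$.

If a $B$-bit algorithm has $\mathbb E\|\hat w-w^*\|^2\le\epsilon$ for every $k$-sparse $w^*$ with $\|w^*\|\le\sigma$, then
$$n\ge cN\Big(\frac dB\log N+\log\frac dk\Big).$$

Both designs satisfy (A1) for every $\kappa\ge1$. In particular, part (a) gives the lower bound in (1.3).

The proof, in Appendix C, gives all $k$ coefficients the value $\sqrt{8\epsilon/k}$ and reveals $k-1$ of their positions. An accurate estimator must usually find the last position. This is a planted column problem of strength about $N^{-1/2}$, in which $U$ is the residual.

## 4 A Matching Algorithm

Suppose that the current iterate $w$ is $s$-sparse and $\|w-w^*\|\le r$. Each example provides the vector
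$$g=x\,(y-\langle w,x\rangle),\qquad \mu:=\mathbb Eg=-\Sigma(w-w^*).$$
We would like to move to $\mathcal H_s(w+\mu)$, but we can afford only $p\approx B/\log N$ counters.

Scanning the coordinates $p$ at a time meets two obstacles. A union bound over all coordinates would multiply the number of samples by $\log d$. Sequential testing avoids that factor, but storing the index of every coordinate still under test would cost $\log d$ bits per counter.

We therefore test in levels and store each index relative to the position of the scan. Low levels hold many coordinates, all close to that position. High levels hold distant coordinates, but few of them. Repeated elimination is familiar from adaptive sensing [HCN11, MN14] and streaming bandits [AW20]. Here the level sizes are chosen to control bits and samples together.

### 4.1 Algorithm

Given $r$, set
$$\tau=\frac r{\sqrt s},\qquad \nu=\sigma+r,\qquad m=\Big\lceil\frac{C\nu^2}{\gamma^2\tau^2}\Big\rceil.$$

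For an integer $q\ge2$, a *measurement of order $q$* of a set of coordinates reads $qm$ fresh examples. For each coordinate $i$ in the set, it clips every value of $g_i$ to $[-m\nu,m\nu]$, rounds it toward zero to a multiple of $\nu/m$, and returns the average $\hat\mu_i$. This takes one integer counter of magnitude at most $qm^3$ per coordinate.

Let $L$ be the least integer with $2^L\ge\log(2d/k)$. For $0\le l\le L$, buffer $l$ has capacity $c_l$ and span $W_l$, where
$$c_l=\lceil4^{-l}p\rceil,\qquad W_l=2^{2^l}p.$$

> **Algorithm 1: Screen$(w,r,q)$**
>
> Start with empty buffers and $T=\emptyset$. A buffer is flushed as soon as it reaches its capacity. For $i=1,\dots,d$:
>
> 1. Insert $i$ into buffer $0$.
> 2. For $l=0,\dots,L$ in this order, flush buffer $l$ if $W_l$ divides $i$ or $i=d$.
>
> Return $T$.
>
> *To flush buffer $l$:* measure its contents at order $2^lq$ and delete every coordinate whose estimate has magnitude at most $2\tau$. Move the others one at a time into buffer $l+1$, or into $T$ if $l=L$.
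>
> *Abort* if $|T|$ would exceed $2s$, or if the number of examples would exceed
> $$C_\kappa\,qm\big(d/p+\log(d/k)\big).\tag{4.1}$$

The outer loop uses radii $r_J>\dots>r_0$ and orders $q_j$, which are specified in Section 4.2.3.

> **Algorithm 2: Screened hard thresholding**
>
> Set $w=0$. For $j=J,J-1,\dots,1$, with $r=r_j$ and $q=q_j$:
>
> 1. Compute $T=\text{Screen}(w,r,q)$. If it aborts, skip the rest of this stage.
> 2. Measure $\Omega=T\cup\mathrm{supp}(w)$ at order $q$.
> 3. Let $w^+$ be $\mathcal H_s(w+\hat\mu_\Omega)$, with entries rounded toward zero to multiples of $\gamma r_0/\sqrt s$.
> 4. If $\|w^+-w\|\le2r$, replace $w$ by $w^+$.
>
> Return $w$.

### 4.2 Analysis

In the next three statements, the data come from $\mathcal P$, and $w$ is a fixed $s$-sparse vector with $\|w-w^*\|\le r$. We write $S^*=\mathrm{supp}(w^*)$. The proofs are in Appendix D.

#### 4.2.1 Measurement and Screening

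**Lemma 5.** A measurement of order $q$ satisfies $\|\hat\mu_i-\mu_i\|_{L^q}\le\gamma\tau/4$ for each measured coordinate.

**Proposition 6.** With probability at least $1-(2+2\gamma^{-2})2^{-q}$, Algorithm 1 does not abort and $\|\mu_{S^*\setminus T}\|\le4\gamma r$.

The proof uses no independence between coordinates, which is why correlated features are allowed.

#### 4.2.2 Progress of One Stage

A population gradient step contracts the error only by the factor $1-1/\kappa$, so truncation must cost less than that. The bound of Shen and Li [SL18], restated as Lemma 10, ensures this with $s=O(\kappa^2k)$ stored entries, whatever the dimension. Put $\beta=1-1/(2\kappa)$.

**Proposition 7.** Let $r\ge r_0$. With probability at least $1-3\gamma^{-2}2^{-q}$, a stage of Algorithm 2 ends within distance $\beta r$ of $w^*$.

#### 4.2.3 Parameter Setting

We choose
$$r_j=\frac{\sqrt\epsilon}{6\kappa}\,\beta^{-j},\qquad q_j=3j+\lceil\log(3\gamma^{-2})\rceil,\qquad p=\Big\lfloor\frac{c_\kappa B}{\log N}\Big\rfloor,\tag{4.2}$$
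and let $J$ be the least index with $r_J\ge R$. Early stages need few examples, so we can make them very reliable. The expensive final stages run at constant order.

#### 4.2.4 Risk and Resources

**Theorem 8 (Upper bound).** Assume (1.2) and $B\ge C_\kappa k\log(dR^2/\epsilon)$. With the parameters (4.2), Algorithm 2 is a deterministic $B$-bit algorithm. It reads at most
$$C_\kappa N\Big(\frac dB\log N+\log\frac dk\Big)$$
examples and has $\mathbb E\|\hat w-w^*\|^2\le\epsilon$ throughout $\mathcal P$.

Theorems 4 and 8 together prove (1.3). Within this range of $B$, the unconstrained minimax rate is attainable up to a constant if and only if $B\gtrsim d\log N/\log(d/k)$.

### 4.3 Memory versus Communication

The factor $\log N$ in Theorem 8 is the length of a counter. A protocol only has to transmit the increments, and two randomized bits per increment are enough.

**Theorem 9.** Assume (1.2) and $B\ge2$. The least number of examples with which a $B$-bit protocol attains risk $\epsilon$ throughout $\mathcal P$ lies between $c$ and $C_\kappa$ times
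$$N\Big(\frac dB+\log\frac dk\Big).$$

Thus the lower bound in (1.1) has the right order for communication when $B\le d/\log(d/k)$. No argument that also applies to protocols could have given (1.3).

## 5 Conclusion and Open Problems

We have determined the sample complexity of memory-bounded sparse regression up to constants, in the range (1.2). Its dependence on the accuracy is $\epsilon^{-1}\log(1/\epsilon)$ when memory is the bottleneck. Unknown correlations of bounded restricted condition number change only the constant, and memory is more restrictive than communication.

Three questions remain. Our bounds do not cover targets $\epsilon$ far above $\sigma^2$, and in particular the noiseless problem, where revealing $k-1$ positions gives away too much. We have not optimized the dependence on $\kappa$. Finally, the proof of Theorem 2 uses the independence of future samples from the current state, so it does not cover several passes over the same data.

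## Appendix A: Technical Lemmas

**Lemma 10 ([SL18, Theorem 1]).** If $w^*$ is $k$-sparse and $s\ge k$, then every $v\in\mathbb R^d$ satisfies
$$\|\mathcal H_s(v)-w^*\|\le\big(1+\sqrt{k/s}\big)\|v-w^*\|.$$

For $s<d$, the cited theorem gives the squared factor $1+\frac12\big(\rho+\sqrt{(4+\rho)\rho}\big)$ with $\rho\le k/s$. Its square root is $\frac12(\sqrt\rho+\sqrt{4+\rho})\le1+\sqrt\rho$. For $s\ge d$ there is nothing to prove.

The next two facts are standard; see [BLM13, Chapters 2 and 4].

**Lemma 11 (Transportation inequality).** If $\mathbb E_Pe^{\lambda Y}\le e^{\lambda^2v/2}$ for all $\lambda$, then $(\mathbb E_QY)^2\le2v\,\mathrm{KL}(Q\|P)$ for every law $Q$.

**Lemma 12 (Bernstein's inequality, moment form).** Let $Z_1,\dots,Z_n$ be i.i.d. with $\|Z_1\|_{L^a}\le a\nu$ for all $a\ge1$. For $q\ge1$, their average $\bar Z$ satisfies
$$\|\bar Z-\mathbb EZ_1\|_{L^q}\le C\nu\big(\sqrt{q/n}+q/n\big).$$

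## Appendix B: Proofs for Section 2

### B.1 Proof of Theorem 2

In this appendix, let $J=\lfloor\frac12\log(1/\delta)\rfloor$. Extend the stream by $2^J$ samples at each end. The algorithm ignores them, so $M_t=M_0$ for $t\le0$ and $M_t=M_n$ for $t\ge n$. Write $X_{t,i}$ for column $i$ of sample $t$.

Condition on $\omega$ and on all the $U_t$. They have the same joint law under every hypothesis, so it suffices to bound the conditional divergences and then average. The algorithm is now a deterministic function of independent variables $X_{t,i}$. Let $\Phi_i(t)$ be the conditional divergence $\mathrm{KL}(P_0^{M_t}\|P_i^{M_t})$ between the laws of $M_t$. It is finite by (2.1). Until the last step, expectations and information are conditional and taken under $P_0$.

**Step 1: the information budget.** Fix $1\le b\le n+2^J$. Put $t_{-1}=b$, and for $0\le l\le J$ put
$$t_l=b-2^l,\qquad A_l=(t_l,t_{l-1}].$$
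Let $\mathcal F_l$ be generated by the samples up to time $t_l$, and define
$$I_{l,i}=I(M_b;X_{A_l,i}\mid\mathcal F_l).$$
The columns in block $A_l$ are independent given $\mathcal F_l$. Hence $\sum_iI_{l,i}\le I(M_b;X_{A_l}\mid\mathcal F_l)$. The chain rule over the blocks, from oldest to newest, gives
$$\sum_{l=0}^J\sum_{i=1}^DI_{l,i}\le H(M_b)\le B.\tag{B.1}$$

**Step 2: the gain over one window.** Define
$$\Gamma=\Gamma_b=\max_{0\le l\le J}\ 2^{-l}\sum_{t_l<t\le b}h(U_t)^2.$$
Fix $i$ and $0\le j\le J$. For $t_j\le t\le b$, let
$$\Lambda_t=\prod_{t_j<u\le t}\big(1+\phi(U_u,X_{u,i})\big).$$
By (2.1) and Cauchy–Schwarz,
$$|\ln\Lambda_t|\le\sqrt\delta\,2^J\sqrt\Gamma\le\sqrt\Gamma.\tag{B.2}$$

Under both hypotheses, $M_{t_j}$ is independent of the later samples, and $M_b$ is a function of $M_{t_j}$ and those samples. The likelihood ratio of $M_b$ given $M_{t_j}$ is therefore
$$G=\mathbb E[\Lambda_b\mid M_{t_j},M_b].$$
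It satisfies $\mathbb EG=1$ and $G\ge e^{-\sqrt\Gamma}$. Data processing and the chain rule give
$$\Phi_i(b)-\Phi_i(t_j)\le\mathbb E[-\ln G]\le\mathbb E\Big[\frac1G-1\Big]=\mathbb E\frac{(G-1)^2}{G}\le e^{\sqrt\Gamma}\,\mathbb E(G-1)^2.\tag{B.3}$$

**Step 3: splitting the window.** Write $\Lambda_b-1=\sum_{l=0}^jY_l$, where
$$Y_l=\Lambda_{t_{l-1}}-\Lambda_{t_l}=\sum_{t\in A_l}\Lambda_{t-1}\,\phi(U_t,X_{t,i}).$$
Given $\mathcal F_l$, the variable $Y_l$ is a function of $X_{A_l,i}$. Applying (2.1) and (B.2) to one increment at a time yields
$$\mathbb E[e^{\lambda Y_l}\mid\mathcal F_l]\le e^{\lambda^2v_l/2},\qquad v_l=2^l\delta^2\,\Gamma e^{2\sqrt\Gamma}.$$
Apply Lemma 11 with $Q$ the law of $X_{A_l,i}$ given $(\mathcal F_l,M_b)$, and average. This gives
$$\mathbb E\big(\mathbb E[Y_l\mid\mathcal F_l,M_b]\big)^2\le2v_lI_{l,i}.$$
For $l\le j$, the state $M_{t_j}$ is $\mathcal F_l$-measurable. By Jensen's inequality, the same bound therefore holds for $\mathbb E[Y_l\mid M_{t_j},M_b]$. The triangle inequality in $L^2$ and (B.3) now give
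$$\Phi_i(b)-\Phi_i(b-2^j)\le2\delta^2\,\Gamma e^{3\sqrt\Gamma}\Big(\sum_{l=0}^j\sqrt{2^lI_{l,i}}\Big)^2.\tag{B.4}$$

**Step 4: summing over scales.** Let $a=(1-2^{-1/2})^{-1}$, so that $a^2<12$. By Cauchy–Schwarz,
$$2^{-j}\Big(\sum_{l\le j}\sqrt{2^lI_{l,i}}\Big)^2\le2^{-j}\Big(\sum_{l\le j}2^{l/2}\Big)\sum_{l\le j}2^{l/2}I_{l,i}\le a\sum_{l\le j}2^{(l-j)/2}I_{l,i}.$$
The sum of the right-hand side over $j$ is at most $a^2\sum_lI_{l,i}$. Together with (B.1) and (B.4), this shows
$$\sum_{i=1}^D\sum_{j=0}^J2^{-j}\big(\Phi_i(b)-\Phi_i(b-2^j)\big)\le24\,\delta^2B\,\Gamma_be^{3\sqrt{\Gamma_b}}.\tag{B.5}$$

**Step 5: summing over time.** We have $\Phi_i(t)=0$ for $t\le0$ and $\Phi_i(t)=\Phi_i(n)$ for $t\ge n$. Thus, for each $j\le J$,
$$\sum_{b=1}^{n+2^J}\big(\Phi_i(b)-\Phi_i(b-2^j)\big)=2^j\,\Phi_i(n).$$
Summing (B.5) over $b$ gives
$$(J+1)\sum_i\Phi_i(n)\le24\,\delta^2B\sum_{b=1}^{n+2^J}\Gamma_be^{3\sqrt{\Gamma_b}}.$$

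It remains to average over $\omega$ and the $U_t$. For $z\ge K\ln4$, Chernoff's bound gives
$$\Pr(\Gamma_b>z)\le\sum_{l\ge0}(2e^{-z/K})^{2^l}\le4e^{-z/K}.$$
Hence $\mathbb E[\Gamma_be^{3\sqrt{\Gamma_b}}]\le C_K$. The theorem follows from $2^J\le1/\delta$ and $J+1\ge\frac13\log(2/\delta)$. ∎

### B.2 Proof of (2.2)

Run the same argument with $J=0$, and sum over $1\le b\le n$. The memory bound was used only in (B.1). That inequality now follows from $H(M_b\mid M_{b-1})\le B$, which also holds for protocols. ∎

## Appendix C: Proofs for Section 3

### C.1 Proof of Theorem 4

**Reduction to one position.** Rescale so that $\sigma=1$, and put $\delta=\sqrt{8\epsilon/k}=\sqrt{8/N}\le1$. For a set $S$ of size $k$, let $w^*=\delta\mathbf 1_S$. Then $\|w^*\|^2=8\epsilon\le1$.

Let $\hat S$ index the $k$ largest entries of $\hat w$. Pair each $i\in S\setminus\hat S$ with a distinct $i'\in\hat S\setminus S$. Since $\hat w_{i'}\ge\hat w_i$, the pair contributes
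$$(\delta-\hat w_i)^2+\hat w_{i'}^2\ge\delta^2/2$$
to the squared error. Therefore $\mathbb E|S\setminus\hat S|\le2\epsilon/\delta^2=k/4$.

Average this inequality over a uniform $S$ and a uniform element of $S$. We obtain a set $S_0$ of size $k-1$ such that, with $D=d-k+1$,
$$\bar b:=\frac1D\sum_{i\notin S_0}\Pr\nolimits_{S_0\cup\{i\}}(i\in\hat S)\ge\frac34.$$

Let $U=y-\delta\sum_{j\in S_0}x_j$. Let $P_i$ be the law of $(U,(x_j)_{j\notin S_0})$ when $S=S_0\cup\{i\}$, so that $U=\xi+\delta x_i$. Let $P_0$ be the product of its marginals, which does not depend on $i$. The features in $S_0$ are independent of these variables and can be included in the seed. We may thus regard the learner as a $B$-bit algorithm for $P_0$ and the $P_i$. Since $|\hat S|=k$,
$$\bar a:=\frac1D\sum_{i\notin S_0}Q_0(i\in\hat S)\le\frac kD\le\frac14.$$

**The term without memory.** The capacity of the Gaussian channel gives $\mathrm{KL}(P_i\|P_0)=I(x_i;\xi+\delta x_i)\le\delta^2/2$. By data processing and joint convexity,
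$$\frac{n\delta^2}2\ge\mathrm{KL}\big(\mathrm{Ber}(\bar b)\,\|\,\mathrm{Ber}(\bar a)\big)\ge\frac34\ln\frac Dk-\ln2\ge\frac14\ln\frac Dk.\tag{C.1}$$
This proves $n\ge cN\log(d/k)$. It also shows that $n+1/\delta\le3n$.

**The memory term, design (a).** The density of $P_i$ with respect to $P_0$ is
$$\frac{e^{\delta Ux_i}}{\cosh(\delta U)}=1+x_i\tanh(\delta U).$$
Condition (2.1) holds with $h(u)=2|u|$. The variable $U$ is distributed as a standard Gaussian plus a shift of magnitude $\delta\le1$, so $\mathbb Ee^{U^2/8}\le\sqrt2\,e^{1/4}<2$. We may therefore take $K=32$.

Pinsker's inequality, Jensen's inequality and Theorem 2 give
$$2(\bar b-\bar a)^2\le\frac1D\sum_i\mathrm{KL}(Q_0\|Q_i)\le\frac{C\delta^2Bn}{D\log(2/\delta)}.\tag{C.2}$$
We have $\bar b-\bar a\ge1/2$ and $D\ge4d/5$. Since $N\ge8$, we also have $\log(2/\delta)=\frac12\log(N/2)\ge\frac13\log N$. Hence $n\ge cN(d/B)\log N$.

**The memory term, design (b).** We may assume $n\le dN^2$, since otherwise the claim is immediate. Rescale $U$ to unit variance, and put $\rho=\delta/\sqrt{1+\delta^2}$. The density of $P_i$ is $\ell(U,x_i)$, where
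$$\ln\ell(u,x)=-\frac12\ln(1-\rho^2)+\frac{2\rho ux-\rho^2(u^2+x^2)}{2(1-\rho^2)}.$$
This is unbounded in $x$, so we truncate it.

Let $A^2=2\ln(64n)$ and $E=\{|u|\le A,\ |x|\le A\}$. If the constant in (b) is large enough, then $\delta A^2$ is below any prescribed absolute constant. On $E$ we then have $|\ell-1|\le C\delta(1+|ux|)$. Define
$$\psi=(\ell-1)\mathbf 1_E,\qquad\phi(u,x)=\psi(u,x)-\mathbb E_0\psi(u,X).$$
Then $|\phi|\le1/2$, and
$$|\phi(u,x)|\le C\delta A(1+|u|)\le C\sqrt\delta\,(1+|u|).$$
Moreover, $|\psi(u,x)|\le C\delta(1+|u|)(1+|x|)$. Thus the centered variable $\phi(u,X)$ is sub-Gaussian at scale $C\delta(1+|u|)$. Condition (2.1) holds with $h(u)=C(1+|u|)$ and an absolute constant $K$.

Let $P_i'$ have density $1+\phi(U,x_i)$. Because $\mathbb E_0[\ell(u,X)-1]=0$ for each $u$,
$$\mathrm{TV}(P_i,P_i')\le\mathbb E_0\big[|\ell-1|\mathbf 1_{E^c}\big]\le P_0(E^c)+P_i(E^c)\le8e^{-A^2/2}=\frac1{8n}.$$
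Replacing each $P_i$ by $P_i'$ therefore leaves $\bar b\ge5/8$. Inequality (C.2) applies to the modified problem with $\bar b-\bar a\ge3/8$, and gives the same conclusion. ∎

## Appendix D: Proofs for Section 4

Write $e=w-w^*$, which has at most $s+k$ non-zero entries. Applying (A1) on $A\cup\mathrm{supp}(e)$ shows that
$$\|\mu_A\|\le\|e\|\le r\qquad\text{whenever }|A|\le s.\tag{D.1}$$

### D.1 Proof of Lemma 5

By (A1) and (A2), $x_i$ is sub-Gaussian at scale $1$, and $\xi-\langle e,x\rangle$ is sub-Gaussian at scale $\nu$. Cauchy–Schwarz gives $\|g_i\|_{L^a}\le Ca\nu$ for all $a\ge1$.

Clipping and rounding do not increase $|g_i|$. They change its mean by at most
$$\frac\nu m+\frac{\mathbb Eg_i^2}{m\nu}\le\frac{C\nu}m.$$
Lemma 12 with $qm$ samples now yields $\|\hat\mu_i-\mu_i\|_{L^q}\le C\nu/\sqrt m$. This is at most $\gamma\tau/4$ when the constant in the definition of $m$ is large enough. ∎

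### D.2 Proof of Proposition 6

We analyze the run without the abort rule. It agrees with the actual run unless one of the two limits is exceeded.

Each measurement starts at a stopping time and uses fresh examples. By Lemma 5 and Markov's inequality, conditionally on the past, a given coordinate measured at level $l$ has error above $\tau$ with probability at most $2^{-2^lq}$.

**Survivors.** Call $i$ *heavy* if $|\mu_i|>\tau$, and *light* otherwise. By (D.1), fewer than $s$ coordinates are heavy. Let $D_l$ count the coordinates that ever enter buffer $l$. Thus $D_0=d$, and we set $D_{L+1}=|T|$. For $l\ge1$, put
$$a_l=2d\cdot2^{-2^{l-1}}.$$
By the choice of $L$, we have $a_l\ge k$ for $l\le L$, and $a_{L+1}\le k$.

A light coordinate survives a test only if its error exceeds $\tau$. Since $2^{l-1}q\ge q+2^{l-1}-1$, the expected number of light coordinates counted by $D_l$ is at most $2^{-q}a_l$. In particular, $|T|\le2s$ except with probability $2^{-q}$.

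**Examples.** Buffer $l$ is flushed at most $D_l/c_l+d/W_l+1$ times, and each flush reads $2^lqm$ examples. The total is at most
$$qm\sum_{l=0}^L\Big(\frac{8^lD_l}p+\frac{2^ld}{2^{2^l}p}+2^l\Big).$$
The second and third terms sum to $O(d/p+\log(d/k))$.

For the first term, note that $\sum_{l\ge1}8^la_l\le Cd$. Heavy coordinates contribute at most $(s/k)\,Cd$ to $\sum_{l=1}^L8^lD_l$. Light coordinates contribute at most $2^{-q}Cd$ in expectation. By Markov's inequality, the limit (4.1) is respected except with probability $2^{-q}$.

**Missed coordinates.** The coordinates of $S^*$ with $|\mu_i|\le3\tau$ contribute norm at most $3\tau\sqrt k\le3\gamma r$. Any other coordinate of $S^*$ is deleted with probability at most $\sum_l2^{-2^lq}\le2\cdot2^{-q}$. By (D.1), the deleted ones contribute expected squared norm at most $2\cdot2^{-q}r^2$. Their norm therefore exceeds $\gamma r$ with probability at most $2\gamma^{-2}2^{-q}$.

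A union bound over the three events finishes the proof. ∎

### D.3 Proof of Proposition 7

Condition on a screening outcome in the event of Proposition 6. Then $|\Omega|\le3s$. Minkowski's inequality in $L^{q/2}$ and Lemma 5 give
$$\big\|\,\|(\hat\mu-\mu)_\Omega\|\,\big\|_{L^q}\le\sqrt{3s}\,\frac{\gamma\tau}4\le\frac{\gamma r}2.$$
Hence $\|(\hat\mu-\mu)_\Omega\|\le\gamma r$ except with probability $2^{-q}$.

The set $F=\Omega\cup S^*$ has size at most $4s$ and contains the support of $e$. We have
$$w+\hat\mu_\Omega-w^*=(e+\mu_F)-\mu_{S^*\setminus\Omega}+(\hat\mu-\mu)_\Omega.$$
The first term is $(I-\Sigma_{FF})e$, whose norm is at most $(1-1/\kappa)r=(1-16\gamma)r$. The other two have norms at most $4\gamma r$ and $\gamma r$. The sum thus has norm at most $(1-11\gamma)r$.

By Lemma 10, thresholding multiplies this by at most $1+\gamma$. Rounding adds at most $\gamma r_0\le\gamma r$. Therefore
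$$\|w^+-w^*\|\le(1+\gamma)(1-11\gamma)r+\gamma r\le(1-9\gamma)r\le\beta r.$$
It follows that $\|w^+-w\|\le2r$, so the step is accepted. The total failure probability is at most $(3+2\gamma^{-2})2^{-q}\le3\gamma^{-2}2^{-q}$. ∎

### D.4 Proof of Theorem 8

**Risk.** The initial error is at most $R\le r_J$. Say that stage $j$ *fails* if it ends with error above $r_{j-1}$. If no stage fails, the final error is at most $r_0$.

By Proposition 7 and (4.2), stage $j$ is the first to fail with probability at most $8^{-j}$. On that event the stage began with error at most $r_j$. Step 4 then bounds the final error by
$$r_j+2\sum_{i\le j}r_i\le5\kappa r_j\le5\kappa\,2^jr_0,$$
where we used $\beta\ge1/2$. Consequently,
$$\mathbb E\|\hat w-w^*\|^2\le r_0^2+25\kappa^2r_0^2\sum_{j\ge1}2^{-j}\le26\kappa^2r_0^2\le\epsilon.$$

**Examples.** Let $m_j$ be the value of $m$ in stage $j$. We have $m_j\le C_\kappa k(1+\beta^{2j}\sigma^2/\epsilon)$ and $q_j\le C_\kappa j$. By (1.2),
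$$J\le1+2\kappa\ln(R/r_0)\le C_\kappa\,\sigma/\sqrt\epsilon.$$
It follows that
$$\sum_{j=1}^Jq_jm_j\le C_\kappa k\,(J^2+\sigma^2/\epsilon)\le C_\kappa N.\tag{D.2}$$
By the abort rule, the algorithm always reads at most $C_\kappa N(d/p+\log(d/k))$ examples. Since $N\le dR^2/\epsilon$, the hypothesis on $B$ ensures that $p\ge3s$. Substituting the value of $p$ gives the stated bound.

**Memory.** The state has four parts.

*Buffers.* The span $W_l$ divides $W_{l+1}$. Whenever the scan completes an interval of length $W_l$, buffers $0,\dots,l$ are therefore all emptied. So buffer $l$ is always a subset, of size at most $c_l$, of the aligned interval of length $W_l$ that contains the scan position. Such a subset can be encoded in
$$\lceil c_l\log(eW_l/c_l)\rceil\le C(4^{-l}p+1)\,2^l$$
bits. The sum over $l$ is $O(p+2^L)=O(p+\log d)$.

*Counters.* Only one measurement is active at a time. By (D.2), a counter at level $l$ takes at most $C_\kappa(l+\log N)$ bits, and there are at most $c_l$ of them. Step 2 of Algorithm 2 uses at most $3s\le p$ counters. In every case, $C_\kappa(p\log N+\log d)$ bits suffice.

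*Iterate and selected set.* Step 4 ensures that $\|w\|\le4\kappa r_J\le8\kappa R$ at all times. The entries of $w$ are multiples of $\gamma r_0/\sqrt s$, and $|T|\le2s$. Hence $w$ and $T$ take at most $C_\kappa k\log(dR^2/\epsilon)$ bits.

*Control.* Nested flushes occupy consecutive levels, so two level numbers describe the recursion. Together with the stage, the scan position and the sample counts, they take at most $C_\kappa\log(dN)$ bits.

The total is at most $C_\kappa\big(p\log N+k\log(dR^2/\epsilon)\big)$. This is at most $B$ if we first choose $c_\kappa$ in (4.2) small enough, and then the constant in the hypothesis on $B$ large enough. ∎

### D.5 Proof of Theorem 9

For the lower bound, repeat Appendix C for design (a), using (2.2) in place of Theorem 2.

For the upper bound, the receiver runs Algorithm 2 with $p=\lfloor B/2\rfloor$ and a different measurement. For each example and each measured coordinate, the seed supplies an independent threshold $t>0$ with density $\pi(t)=\nu/(\nu+t)^2$. The two-bit message is $\mathrm{sign}(g_i)\mathbf 1\{|g_i|>t\}$. Let $Z$ be this message divided by $\pi(t)$. Then
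$$\mathbb E[Z\mid g_i]=g_i,\qquad\mathbb EZ^2=\mathbb E\int_0^{|g_i|}\frac{(\nu+t)^2}\nu\,dt\le C\nu^2.$$

A measurement of order $q$ returns the median of $2q-1$ independent averages, each of $m$ values of $Z$. Each average has variance at most $v=C\nu^2/m$. If the median is far from $\mu_i$, then so are at least $q$ of the averages. For $z\ge1$, Chebyshev's inequality therefore gives
$$\Pr\big(|\hat\mu_i-\mu_i|>2z\sqrt v\big)\le\binom{2q-1}q(2z)^{-2q}\le z^{-2q}.$$
Integrating yields $\|\hat\mu_i-\mu_i\|_{L^q}\le4\sqrt v$. Thus Lemma 5 holds for this measurement, which reads at most $2qm$ examples.

The proofs of Propositions 6 and 7 used only Lemma 5 and the cost of a measurement. They remain valid after doubling the constant in (4.1). In Step 2 of Algorithm 2, we measure $\Omega$ in at most $d/p+1$ groups of size at most $p$. The risk bound is unchanged, and (D.2) bounds the number of examples by $C_\kappa N(d/B+\log(d/k))$. ∎
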